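# Inf-finitely determined linear forms and convex optimization in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every infinite-dimensional separable real Fréchet space has a biorthogonal system for which each vector lies in the closed convex hull of the partial sums of its expansion. Equivalently, every continuous linear form is inf-finitely determined in the sense of Bachir, Fabre and Tapia-García. No approximation property is assumed. These systems are exactly those for which vanishing partial derivatives imply optimality for every upper semicontinuous convex function on a qualified convex set. They are strong Markushevich bases, so Terenzi's theorem on the existence of such bases extends to real Fréchet spaces. A Karush–Kuhn–Tucker theorem follows.

**Keywords:** Biorthogonal system, strong Markushevich basis, Fréchet space, finitely determined function, convex optimization.

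**MSC:** 46A35, 46B15, 46A04, 46N10.

**Contents**

1. Introduction
2. Convexly representing systems (2.1. Banach spaces; 2.2. Fréchet spaces)
3. Necessary and sufficient condition for the optimality criterion
4. Application to the Karush–Kuhn–Tucker conditions
5. Examples

## 1. Introduction

Let $E$ be a real Hausdorff locally convex space and let $(e_n,e_n^*)_{n\ge1}\subset E\times E^*$ be a biorthogonal system, that is, $e_n^*(e_k)=\delta_{nk}$. Its partial sum projections are
$$P_kx=\sum_{n=1}^k e_n^*(x)e_n .$$
The following notions come from Bachir, Fabre and Tapia-García [1].

**Definition 1.** A set $X\subset E$ is *qualified* at $a\in X$ if $P_k(X-a)\subset X-a$ for all $k$ and, for each $n$, $a+te_n\in X$ for all small $|t|$. A function $f:X\to\mathbb R$ is *inf-finitely determined* with respect to $a$ if
$$f(x)\ge\inf_k f\big(a+P_k(x-a)\big)\qquad\text{for all }x\in X .$$
A function on $E$ is inf-finitely determined if this holds for every $a\in E$. It is *finitely determined* if $f(a+P_k(x-a))\to f(x)$ for all $a,x$.

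We start from two results of [1].

(1) Let $X$ be convex and qualified at $a$. Let $f$ be convex and inf-finitely determined with respect to $a$. If all the partial derivatives $f'(a;e_n)$ vanish, then $a$ minimizes $f$ on $X$ [1, Theorem 3]. The set $X$ may have empty interior. When $(e_n)$ is a Schauder basis, every upper semicontinuous function is inf-finitely determined.

(2) In a separable Banach space without a Schauder basis, every fundamental biorthogonal system admits a continuous linear form that is not finitely determined [1, Proposition 1].

This suggests a question. *In a space without a basis, can one choose the coordinates once and for all so that the criterion in (1) holds for every upper semicontinuous convex function?* We show that the following property is exactly what is needed.

**Definition 2.** A biorthogonal system is *convexly representing* if
$$x\in\overline{\operatorname{conv}}\{P_nx:n\ge1\}\qquad\text{for every }x\in E .$$

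Our main result is that **every infinite-dimensional separable real Fréchet space has a convexly representing system**. In particular, the obstruction in (2) disappears for inf-finite determination. Each $x$ is then a limit of finite sums $\sum\mu_ne_n^*(x)e_n$ with $1=\mu_1\ge\mu_2\ge\dots\ge0$, as in Fejér's theorem. In general the multipliers must depend on $x$. Otherwise $E$ would have the bounded approximation property, which can fail both for Banach spaces [2] and for nuclear Fréchet spaces [9].

The closest earlier work is that of Terenzi [5, 6]. He proved that every separable Banach space has a *strong Markushevich basis*, that is, a biorthogonal system with $x\in\overline{\operatorname{span}}\{e_n^*(x)e_n:n\ge1\}$ for all $x$. He later obtained systems in which every expansion converges after a permutation depending on the vector [7]. Neither property implies Definition 2, which concerns one fixed order (Example 2). On the other hand, the systems of [6, 7] satisfy $\sup_n\|e_n\|\|e_n^*\|<\infty$, which we do not claim for ours.

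For Banach spaces we follow Terenzi's scheme, as simplified by Vershynin [8]. The added ingredient is Lemma 1, which produces monotone multipliers by perturbing a Jordan block. Non-normable spaces need a different argument, because the functionals already chosen need not be continuous for the seminorm under consideration. For general separable Fréchet spaces we know of no earlier proof even of the existence of a strong Markushevich basis.

The plan is as follows. Section 2 proves the existence theorem (Theorem 1), with a quantitative form for Banach spaces (Theorem 2). Section 3 shows that Definition 2 is equivalent to the optimality criterion (Theorem 3). Section 4 treats inequality constraints, and Section 5 gives examples.

**Notation.** We put $E_k=P_k(E)$ and $f'(a;e_n)=\lim_{t\to0}(f(a+te_n)-f(a))/t$. For $\xi\in E^*$ and an operator $P$, we write $\xi P$ for $\xi\circ P$. Semicontinuity on a set $X$ refers to the relative topology.

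## 2. Convexly representing systems

We first relate Definition 2 to linear forms.

**Proposition 1.** *For a biorthogonal system in $E$, the following are equivalent.*

(a) *The system is convexly representing.*

(b) *Every $\xi\in E^*$ is inf-finitely determined.*

(c) *For all $x\in E$ and $\xi\in E^*$, $\ \liminf_n\xi(P_nx)\le\xi(x)\le\limsup_n\xi(P_nx)$.*

*Proof.* By linearity, (b) says that $\inf_n\xi(P_nv)\le\xi(v)$ for all $\xi$ and $v$. This is equivalent to (a) by the Hahn–Banach theorem, and it follows from (c). Applied to $v=x-P_Nx$, it gives $\inf_{n\ge N}\xi(P_nx)\le\xi(x)$ for every $N$. Using $\xi$ and $-\xi$, we obtain (c). $\square$

**Theorem 1.** *Every infinite-dimensional separable real Fréchet space has a convexly representing biorthogonal system. In particular, it has a strong Markushevich basis.*

Both parts of the proof rely on the next lemma.

**Lemma 1.** *Let $W$ be a real normed space with basis $w_1,\dots,w_n$, and denote the coordinates of $c\in W$ in this basis by $c_j$. Let $R,\eta>0$. Then $W$ has another basis, with partial sum projections $\pi_0=0,\pi_1,\dots,\pi_n=I$, such that*
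$$\operatorname{dist}\big(b,\operatorname{conv}\{\pi_0c,\dots,\pi_nc\}\big)\le\eta$$
*whenever $\|b\|,\|c\|\le R$ and, for some $k\in\{2,\dots,n\}$,*
$$\max_{j<k}|c_j|\ge\eta\qquad\text{and}\qquad b_j=0\ \text{ for all }j\le k .$$

*Proof.* Let $Jw_j=w_{j+1}$, where $w_{n+1}=0$. Take a pair $(b,c)$ as in the statement, and let $j_0<k$ be the first index with $c_{j_0}\ne0$. By triangularity,
$$\operatorname{span}\{J^ic:i\ge2\}=\operatorname{span}\{w_j:j\ge j_0+2\},$$
and this space contains $b$. So $b=q(J)c$ for a polynomial $q$ with $q(0)=q'(0)=0$. For small $\alpha>0$, the polynomial $\varphi(t)=\alpha t+q(t)$ satisfies
$$\varphi(0)=0<\varphi'(0),\qquad\|\varphi(J)c-b\|<\eta/2 .$$
The pairs $(b,c)$ form a compact set, so finitely many such polynomials serve all of them.

Let $J_\tau w_j=w_{j+1}+j\tau w_j$. Choose $\tau>0$ so small that each of these polynomials is increasing on $[0,n\tau]$ and satisfies
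$$\varphi(n\tau)\le1,\qquad R\,\|\varphi(J_\tau)-\varphi(J)\|\le\eta/2 .$$
The operator $J_\tau$ has the distinct eigenvalues $\tau,\dots,n\tau$. Take as the new basis its eigenvectors, ordered by decreasing eigenvalue. In this basis $\varphi(J_\tau)$ is diagonal, with entries $1\ge\mu_1\ge\dots\ge\mu_n\ge0$. With $\mu_0=1$ and $\mu_{n+1}=0$ we have
$$\varphi(J_\tau)=\sum_{l=0}^n(\mu_l-\mu_{l+1})\pi_l ,$$
which is a convex combination. Finally, $\|\varphi(J_\tau)c-b\|\le\eta$ for the polynomial serving $(b,c)$. $\square$

### 2.1. Banach spaces

A biorthogonal system $(z_n,z_n^*)$ in a Banach space is a *1-norming Markushevich basis* if the $z_n$ span a dense subspace and, for all $x$,
$$\|x\|=\sup\{\xi(x):\xi\in\operatorname{span}(z_n^*),\ \|\xi\|\le1\}.$$
By a classical theorem of Markushevich, every separable Banach space has one; see [3, Theorem 2.5].

**Theorem 2.** *Let $(z_n,z_n^*)$ be a 1-norming Markushevich basis of an infinite-dimensional real Banach space $E$, with partial sum projections $S_n$. Let $(\varepsilon_m)$ be positive numbers. There are integers $1=N_1<N_2<\dots$ and a biorthogonal system $(e_n,e_n^*)$ with $P_{N_m}=S_{N_m}$ such that, for all $x\in E$ and all $m$, the set*
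$$C_m(x)=\operatorname{conv}\{P_nx:N_m\le n\le N_{m+1}\}$$
*satisfies*

(i) $\operatorname{dist}(0,C_m(x))\le(1+\varepsilon_m)\|x\|$;

(ii) $\operatorname{dist}(x,C_m(x))\le(2+\varepsilon_m)\operatorname{dist}(x,E_{N_m})$.

*In particular, the system is convexly representing if $(\varepsilon_m)$ is bounded.*

We need a standard fact, underlying the "representing indices" of [5, 8].

**Lemma 2.** *Let $N\ge1$ and $\varepsilon>0$. For all sufficiently large $r$ and all $x\in E$,*

(a) $\operatorname{dist}\big(S_Nx,\operatorname{span}\{z_n:N<n\le r\}\big)\le(1+\varepsilon)\|x\|$;

(b) $\|S_Nx\|\le(1+\varepsilon)\big(\|x\|+\|S_rx-S_Nx\|\big)$.

*Proof.* (a) The spans increase with $r$, and their union is dense in $\ker S_N$. On $S_N(E)$, the distances to them therefore decrease to the norm $\operatorname{dist}(\cdot,\ker S_N)$. By Dini's theorem the convergence is uniform on the unit sphere of this norm. It remains to note that $\operatorname{dist}(S_Nx,\ker S_N)\le\|x\|$.

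(b) Choose finitely many $\xi_i\in\operatorname{span}(z_n^*)$ of norm at most one such that $\|h\|\le(1+\varepsilon)\max_i|\xi_i(h)|$ on $S_N(E)$. For large $r$ we have $\xi_iS_r=\xi_i$, so $\xi_i(S_Nx)=\xi_i(x)-\xi_i(S_rx-S_Nx)$. $\square$

*Proof of Theorem 2.* Put $(e_1,e_1^*)=(z_1,z_1^*)$. Suppose the system is defined up to $N=N_m$, and let $\varepsilon=\min(1,\varepsilon_m/3)$. Choose $r_0>N$ satisfying Lemma 2(b), and put $q=r_0-N$. For $i=1,\dots,q$, apply Lemma 2(a) to $r_{i-1}+1$. This gives $r_i\ge r_{i-1}+2$ such that $F_i=\operatorname{span}\{z_n:r_{i-1}+1<n\le r_i\}$ satisfies
$$\operatorname{dist}(S_{r_i}x,F_i)\le(1+\varepsilon)\|x\|\qquad(x\in E).\tag{1}$$

Let $W_i$ be the space with ordered basis
$$z_{N+i},\ z_{r_{i-1}+1},\ z_{r_{i-1}+2},\ \dots,\ z_{r_i},$$
and let $D_i$ be the coordinate projection onto it. The space $F_i$ is spanned by all these vectors except the first two. Choose
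$$0<\eta\le\varepsilon\ \text{ with }\ \eta\sum_{i=1}^q\|z_{N+i}\|\le\varepsilon,\qquad R=\max_i\big(\|D_i\|+\|S_{r_i}\|+2\big).$$

Lemma 1 gives a new basis of each $W_i$, with projections $\pi^i_l$. List each new basis *in reverse order*, and concatenate the lists for $i=1,\dots,q$. This defines $e_n$ for $N<n\le N_{m+1}:=r_q$. The $e_n^*$ are the new coordinate functionals of $W_i$, composed with $D_i$. Then $P_{N_{m+1}}=S_{N_{m+1}}$. The projections $P_n$ with $N\le n\le N_{m+1}$ are the operators $U_i-\pi^i_lD_i$, where
$$U_ix=S_Nx+D_1x+\dots+D_ix=S_{r_i}x-\sum_{i<j\le q}z^*_{N+j}(x)z_{N+j}.$$

Let $\|x\|=1$.

*Case 1: $|z^*_{N+i}(x)|<\eta$ for all $i\le q$.* Then $\|S_{r_0}x-S_Nx\|\le\varepsilon$, and Lemma 2(b) gives $\|P_Nx\|\le(1+\varepsilon)^2\le1+3\varepsilon$.

*Case 2: there is a largest $i\le q$ with $|z^*_{N+i}(x)|\ge\eta$.* Then $\|U_ix-S_{r_i}x\|\le\varepsilon$. By (1) there is $b\in F_i$ with $\|S_{r_i}x-b\|\le1+\varepsilon$, and $\|b\|\le R$. Lemma 1, with $c=D_ix$ and $k=2$, gives a convex combination of the $\pi^i_lD_ix$ within $\varepsilon$ of $b$. Hence $C_m(x)$ contains a point within $\varepsilon$ of $U_ix-b$. This point has norm at most $1+3\varepsilon$.

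This proves (i). For $y\in E_{N_m}$ we have $C_m(x-y)=C_m(x)-y$. So (i) gives $z\in C_m(x)$ with $\|z-y\|\le(1+\varepsilon_m)\|x-y\|$, and (ii) follows. $\square$

### 2.2. Fréchet spaces

Let $p_1\le p_2\le\dots$ be seminorms defining the topology of a Fréchet space $E$. Put
$$\|\xi\|_s=\sup\{|\xi(x)|:p_s(x)\le1\},\qquad G_s=\{\xi\in E^*:\|\xi\|_s<\infty\}.$$
The spaces $G_s$ increase, their union is $E^*$, and $\|\xi\|_{s+1}\le\|\xi\|_s$. The main case is the following:

**(H)** For every $s$, the space $G_s$ has infinite codimension in $G_{s+1}$.

We work in the dual. Given $\xi\in G_s$, we look for convex combinations of the $\xi P_n$ that are bounded in $G_{s+1}$. The $\xi P_n$ themselves need not belong to that space, so we keep track of their lack of continuity.

Let $P$ be the projection of a finite biorthogonal system, and put
$$Y=P(E),\qquad V=\{\xi P:\xi\in E^*\},\qquad H_s(P)=\{h\in Y:\ \phi(h)=0\text{ for all }\phi\in V\cap G_s\}.$$
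For $\xi\in G_s$ define
$$d_s(\xi,P)=\sup\{|\xi(h)|:h\in H_s(P),\ p_s(h)\le1\}\ \le\ \|\xi\|_s .\tag{2}$$
The finite-dimensional spaces $Y$ and $V$ are dual to each other. Hence $\xi P\in G_s$ if and only if $\xi$ vanishes on $H_s(P)$.

The next proposition extends a finite system so that a bounded convex combination exists unless $d_s$ more than doubles. By (2), such growth cannot go on forever.

**Proposition 2.** *Assume* (H). *Let $m\ge1$ and $x_0\in E$. Every finite biorthogonal system $(e_n,e_n^*)_{n\le N}$ extends to a biorthogonal system $(e_n,e_n^*)_{n\le M}$, $M>N$, with the following properties.*

(i) *There is $y\in E_M$ with $p_m(x_0-y)\le1$.*

(ii) *If $s\le m$, $\|\xi\|_s\le1$ and $d_s(\xi,P_M)\le2d_s(\xi,P_N)$, then $\operatorname{conv}\{\xi P_n:N\le n\le M\}$ contains a functional $\zeta$ with $\|\zeta\|_{s+1}\le6$.*

*Proof.* Write $P=P_N$ and $Q=I-P$, and let $Y,V$ be as above. Throughout, $1\le s\le m$.

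*Step 1: test vectors.* By finite dimensionality there are nonempty finite sets $A_s\subset H_s(P)$ and $X_s\subset E$, both contained in $\{p_s\le1\}$, such that
$$d_s(\xi,P)\le2\max_{h\in A_s}|\xi(h)|\quad(\xi\in G_s),\qquad\|\phi\|_s\le2\max_{x\in X_s}|\phi(x)|\quad(\phi\in V\cap G_s).\tag{3}$$
Put $U_s=A_s\cup Q(X_s)\cup\{Qx_0\}$. Every element of $U_s$ is annihilated by $V\cap G_s$.

*Step 2: functionals.* We claim that there is a finite-dimensional space $\Psi_s\subset G_{s+1}$, with $\Psi_s\cap(G_s+V)=\{0\}$, such that
$$\text{each }\xi\in G_{s+1}\text{ agrees on }Y\text{ with some }\chi\in\Psi_s\text{ satisfying }\|\chi\|_{s+1}\le2\|\xi\|_{s+1}.\tag{4}$$
Give the quotient norm to the space of restrictions to $Y$ of elements of $G_{s+1}$. Its unit ball lies in the convex hull of finitely many points of norm less than $2$. Lift these to functionals with $\|\cdot\|_{s+1}<2$. By (H), the elements of $G_{s+1}$ that vanish on $Y$ have an infinite-dimensional image in $E^*/(G_s+V)$. Adding small such elements to the lifts, one at a time, we make the lifts linearly independent modulo $G_s+V$ and keep their norms below $2$. Their span is $\Psi_s$.

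For each $s$, use (H) again to form a list of elements of $G_{s+1}$ that is linearly independent modulo $G_s+V$ and consists, in this order, of:

- one functional for each $u\in U_s$;
- one further functional;
- a basis of $\Psi_s$.

Concatenate the lists for $s=1,\dots,m$ to obtain $\psi_1,\dots,\psi_\ell$. Let $k_s$ be the index of the further functional in list $s$, and let $L_s$ be the set of indices in the lists preceding list $s$.

We have $\psi_j\in G_s$ for $j\in L_s$. The remaining $\psi_j$ are linearly independent modulo $G_s+V$, as one sees by considering the last list that occurs in a relation. Thus $V'=V\oplus\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$ satisfies
$$V'\cap G_s=(V\cap G_s)+\operatorname{span}\{\psi_j:j\in L_s\}.\tag{5}$$

*Step 3: vectors.* We choose $y_1,\dots,y_\ell\in\ker P$, in this order, with $\psi_i(y_j)=\delta_{ij}$ for all $i,j$. These conditions determine each $y_j$ modulo the common kernel $Z$ of the elements of $V'$. A functional in $G_s$ that vanishes on $Z$ belongs to $V'\cap G_s$. By the Hahn–Banach theorem, $Z$ is therefore $p_s$-dense in the common kernel of $V'\cap G_s$.

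Suppose $j$ is the index attached to $u\in U_s$. By (5), $V'\cap G_s$ annihilates $u-\sum_{i\in L_s}\psi_i(u)y_i$ and every possible choice of $y_j$. So we can choose $y_j$ in such a way that
$$u'=u-\sum_{i\in L_s}\psi_i(u)y_i-y_j$$
satisfies
$$p_s(u')\le\tfrac18,\qquad V'\cap G_s\text{ annihilates }u',\qquad u-u'\in\operatorname{span}\{y_i:i<k_s\}.\tag{6}$$
The other $y_j$ are chosen arbitrarily.

Put $y_j^*=\psi_jQ$. The pairs $(y_j,y_j^*)$ extend the given biorthogonal system, and the functionals of the extended system span $V'$. Let $P'$ be its projection. By (5) and (6),
$$y_j\in H_s(P')\ \text{ for }j\notin L_s,\qquad u'\in H_s(P')\ \text{ for }u\in A_s.\tag{7}$$
Our final system will have $M=N+\ell$ and $P_M=P'$. So (i) follows from (6) with $s=m$ and $u=Qx_0$.

Let $W=\operatorname{span}\{y_1^*,\dots,y_\ell^*\}$, with the norm $|w|=\max_j|w(y_j)|$, and let $W_s=\operatorname{span}\{y_j^*:j>k_s\}$.

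*Step 4: estimates.* We fix constants that depend only on the choices made so far. Let $K_0=1+\max_jp_{m+1}(y_j)$. Let $K_1\ge1$ bound the sum of the absolute values of the coefficients of each vector $u-u'$ in (6). Choose $\sigma_0>0$ with
$$K_1\sigma_0\big(1+4p_s(Px)\big)\le\tfrac38\qquad(s\le m,\ x\in X_s),$$
and put $K_2=\max(4K_1,1/\sigma_0)$.

Let $\|\xi\|_s\le1$, and suppose that $d=d_s(\xi,P)$ and $d'=d_s(\xi,P')$ satisfy $d'\le2d$. Put
$$\sigma=\max_{j<k_s}|\xi(y_j)|\le K_0,\qquad c=\xi P'-\xi P=\sum_j\xi(y_j)y_j^*\in W .$$
By (6),
$$|\xi(u)|\le|\xi(u')|+K_1\sigma\qquad(u\in U_s).\tag{8}$$
For $u\in A_s$, (6) and (7) give $|\xi(u')|\le d'/8\le d/4$. Hence $d\le d/2+2K_1\sigma$ by (3) and (8). For $j\ge k_s$, (7) gives $|\xi(y_j)|\le K_0d'$. It follows that
$$d\le4K_1\sigma,\qquad|c|\le2K_0K_2\,\sigma .\tag{9}$$

Next we find a decomposition $\xi=\xi_0+\xi_1$ with
$$\|\xi_0P\|_s\le3,\qquad\|\xi_1\|_s\le\min(1,K_2\sigma).$$
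If $\sigma\ge\sigma_0$, take $\xi_0=0$. If $\sigma<\sigma_0$, let $\xi_1$ be a Hahn–Banach extension of $\xi|_{H_s(P)}$ with $\|\xi_1\|_s=d$. The bound on $\xi_1$ follows from (2) and (9). Since $\xi_0=\xi-\xi_1$ vanishes on $H_s(P)$, we have $\xi_0P\in V\cap G_s$. For $x\in X_s$, by (6), (8) and (9),
$$|\xi_0(Px)|\le|\xi(x)|+|\xi(Qx)|+|\xi_1(Px)|\le1+\tfrac18+K_1\sigma+4K_1\sigma\,p_s(Px)\le\tfrac32 .$$
So $\|\xi_0P\|_s\le3$ by (3).

Now use (4) to choose $\chi\in\Psi_s$ with $\chi P=\xi_1P$ and $\|\chi\|_{s+1}\le2\|\xi_1\|_s$. Put $b=\chi Q$. Since $\xi P+b=\xi_0P+\chi$, we obtain
$$b\in W_s,\qquad|b|\le2K_0K_2\,\sigma,\qquad\|\xi P+b\|_{s+1}\le5.\tag{10}$$

*Step 5: change of basis.* Approximating $b$ in $W$ is not enough, since the error must belong to $G_{s+1}$. To arrange this, we first observe that
$$W=(W\cap G_{s+1})+W_s .$$
Indeed, let $j\le k_s$. Then $\psi_j\in G_{s+1}$, so $\psi_j$ agrees on $Y$ with some $\chi_j\in\Psi_s$. Thus $y_j^*-\chi_jQ=\psi_j-\chi_j$ belongs to $W\cap G_{s+1}$, while $\chi_jQ\in W_s$.

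Consider the compact convex sets $\Omega_s=\{\lambda\in W\cap G_{s+1}:\|\lambda\|_{s+1}\le1/K_0\}$. By the observation, there is $\rho\in(0,1)$ such that, for all $s\le m$,
$$\{w\in W:|w|\le\rho\}\subset\Omega_s+\{w\in W_s:|w|\le1\}.\tag{11}$$

Apply Lemma 1 to $W$ and its basis $(y_j^*)$, with $R=2K_0K_2+1$ and $\eta=\rho/2$. These parameters do not depend on $\xi$ or $s$. Call the new basis $e^*_{N+1},\dots,e^*_{N+\ell}$, and let $e_{N+1},\dots,e_{N+\ell}$ be the dual basis of $\operatorname{span}\{y_j\}$. Then $P_M=P'$ and, for $\xi$ as in Step 4,
$$\xi P_{N+l}=\xi P+\pi_lc\qquad(0\le l\le\ell).$$

If $\sigma=0$, then $b=0$, and $\zeta=\xi P$ satisfies (ii) by (10).

Suppose $\sigma>0$, and put $C=\operatorname{conv}\{\pi_l(c/\sigma):0\le l\le\ell\}$. By (9) and Lemma 1 with $k=k_s$, every $w\in W_s$ with $|w|\le R$ lies within $\rho/2$ of $C$. By (10) and (11), every point of the closed ball of $W$ with centre $b/\sigma$ and radius $\rho$ therefore lies within $\rho/2$ of $C+\Omega_s$.

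This forces $b/\sigma\in C+\Omega_s$. Otherwise a hyperplane would separate $b/\sigma$ from this compact convex set, and some point of the ball would be at distance greater than $\rho$ from it. Write $b=\sigma z+\sigma\lambda$ with $z\in C$ and $\lambda\in\Omega_s$. Then
$$\zeta=\xi P+\sigma z=(\xi P+b)-\sigma\lambda$$
is a convex combination of the $\xi P_n$ with $N\le n\le M$, and $\|\zeta\|_{s+1}\le5+\sigma/K_0\le6$. $\square$

*Proof of Theorem 1.* We distinguish two cases.

*Case 1: some subsequence of $(p_s)$ satisfies* (H). Pass to this subsequence. Let $(x_m)$ list a countable dense subset of $E$, with each element repeated infinitely often. Starting from any biorthogonal pair, apply Proposition 2 for $m=1,2,\dots$ with $x_0=mx_m$. This gives a biorthogonal system and integers $1=N_1<N_2<\dots$, where the $m$-th extension goes from $N_m$ to $N_{m+1}$. By (i), the $e_n$ span a dense subspace.

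Let $\|\xi\|_s\le1$. The sequence $d_s(\xi,P_{N_m})$ is bounded by (2), so
$$d_s(\xi,P_{N_{m+1}})\le2d_s(\xi,P_{N_m})$$
for infinitely many $m\ge s$. For each such $m$, (ii) gives a convex combination $\zeta_m$ of the $\xi P_n$ that agrees with $\xi$ on $E_{N_m}$ and has $\|\zeta_m\|_{s+1}\le6$. Hence, for every $x$,
$$|\zeta_m(x)-\xi(x)|\le7\inf_{y\in E_{N_m}}p_{s+1}(x-y)\longrightarrow0$$
along these $m$. Therefore $\inf_n\xi(P_nx)\le\xi(x)$. By homogeneity this holds for all $\xi\in E^*$, and Proposition 1 applies.

*Case 2: there is $s_0$ such that $G_{s_0}$ has finite codimension in every $G_s$, $s\ge s_0$.* Write $E^*=G_{s_0}\oplus\operatorname{span}\{\phi_i:i\in I\}$, with $I$ at most countable and the $\phi_i$ linearly independent. Let $B$ be the completion of the normed space $(E/\ker p_{s_0},p_{s_0})$. The continuous map
$$E\to B\times\mathbb R^I,\qquad x\mapsto\big([x],(\phi_i(x))_{i\in I}\big),$$
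has a bijective adjoint. By the closed range theorem it is an isomorphism.

If $I$ is finite, Theorem 2 applies. If $I$ is infinite and $\dim B<\infty$, then $E\cong\mathbb R^{\mathbb N}$ has a Schauder basis. Otherwise, interleave the system of $B$ given by Theorem 2, for $\varepsilon_m=1$, with the unit vectors of $\mathbb R^{\mathbb N}$. The partial sum of index $2n$ is then the pair of the $n$-th partial sums. The weights given by Theorem 2(ii) make the first components converge. The second components converge too, since these weights are supported on indices $n\ge N_m$. $\square$

## 3. Necessary and sufficient condition for the optimality criterion

**Theorem 3.** *For a biorthogonal system in a real Hausdorff locally convex space $E$, the following are equivalent.*

(a) *The system is convexly representing.*

(b) *If $X$ is convex and qualified at $a$, and $f:X\to\mathbb R$ is upper semicontinuous, then*
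$$\inf_Xf=\lim_{k\to\infty}\ \inf_{X\cap(a+E_k)}f .$$

(c) *If $X$ is convex and qualified at $a$, and $f:X\to\mathbb R$ is convex and upper semicontinuous with $f'(a;e_n)=0$ for all $n$, then $f(a)=\inf_Xf$.*

*Proof.* (a) ⇒ (b). The convex set $X\cap(a+\bigcup_kE_k)$ contains $a+P_n(x-a)$ for all $x\in X$ and all $n$. By (a) it is dense in $X$. It therefore meets each nonempty set $\{f<t\}$, because these sets are open in $X$.

(b) ⇒ (c). As in [1], this is a finite-dimensional argument. Let $v=\sum_{n\le k}v_ne_n$ with $a+v\in X$. For small $t>0$, the point $a-tv$ is the average of the $k$ points $a-tkv_ne_n\in X$. Hence $f(a-tv)\le f(a)+o(t)$. By convexity,
$$(1+t)f(a)\le f(a-tv)+tf(a+v)\le f(a)+tf(a+v)+o(t).$$
Thus $f(a)\le f(a+v)$, and (b) gives the conclusion.

(c) ⇒ (a). Suppose (a) fails. By separation there are $x\in E$ and $\xi\in E^*$ with
$$c_n:=\xi(P_nx-x)\ge1\qquad\text{for all }n.$$
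In particular $x\notin\operatorname{span}(e_n)$. Choose $\alpha_n>0$ with $\alpha_n|\xi(e_n)|\le1/n$, and put
$$X=\operatorname{conv}\big(\{x\}\cup\{P_nx:n\ge1\}\cup\{\pm\alpha_ne_n:n\ge1\}\big).\tag{12}$$
This set is qualified at $0$. Define a linear form $f$ on $\mathbb Rx\oplus\operatorname{span}(e_n)$ by
$$f(x)=-1,\qquad f(e_n)=0\quad(n\ge1).\tag{13}$$
Its partial derivatives vanish at $0$, but $0$ is not a minimizer on $X$. It remains to show that $f$ is upper semicontinuous on $X$.

For $k\ge1$, choose $N\ge k$ with $(1-1/k)c_N\le\inf_{n\ge k}c_n$, and put $g_k=c_N^{-1}\,\xi(I-P_N)\in E^*$. Then $g_k(x)=-1$, and $g_k$ vanishes on $E_N$. For $n>N$,
$$g_k(P_nx)=\frac{c_n-c_N}{c_N}\ge-\frac1k,\qquad g_k(\pm\alpha_ne_n)\ge-\frac1k .$$
So $f\le g_k+1/k$ on the generators in (12), and hence on $X$. For fixed $y\in X$ we also have $g_k(y)=f(y)$ for all large $k$. Thus $f=\inf_k(g_k+1/k)$ on $X$. This function is upper semicontinuous, so (c) fails. $\square$

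At a minimizer where $X$ is qualified, the partial derivatives vanish whenever they exist. Theorems 1 and 3 therefore answer the question of the introduction.

**Corollary 1.** *Every infinite-dimensional separable real Fréchet space has a biorthogonal system with the following property. Let $X$ be convex and qualified at $a$, and let $f:X\to\mathbb R$ be convex and upper semicontinuous, with all $f'(a;e_n)$ existing. Then*
$$f(a)=\inf_Xf\iff f'(a;e_n)=0\ \text{ for all }n .$$

## 4. Application to the Karush–Kuhn–Tucker conditions

In [1, Corollary 5], the objective and the constraints are assumed to be finitely determined. In a Banach space without a Schauder basis, this excludes the norm for every fundamental system [1, Corollary 1]. For the systems of Theorem 1, upper semicontinuity is enough.

**Corollary 2.** *Let $(e_n,e_n^*)$ be convexly representing, and let $X$ be convex and qualified at $a$. Let $f,g_1,\dots,g_r:X\to\mathbb R$ be convex and upper semicontinuous, with all partial derivatives existing at $a$. Assume that $g_i(a)\le0$ for all $i$. Consider the following statements.*

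(1) *There are $\lambda_1,\dots,\lambda_r\ge0$ with $\lambda_ig_i(a)=0$ for all $i$ and*
$$f'(a;e_n)+\sum_{i=1}^r\lambda_ig_i'(a;e_n)=0\qquad\text{for all }n .$$

(2) *The point $a$ minimizes $f$ on $\{x\in X:g_i(x)\le0\text{ for all }i\}$.*

*Then* (1) *implies* (2). *The converse holds if all the $g_i$ are negative at some common point of $X$.*

*Proof.* Assume (1). By Theorem 3, $a$ minimizes $\mathcal L=f+\sum_i\lambda_ig_i$ on $X$. So $f(a)=\mathcal L(a)\le\mathcal L(x)\le f(x)$ for every feasible $x$.

For the converse, the Lagrange multiplier theorem under Slater's condition [4, Section 8.3] gives $\lambda_i\ge0$ such that $\lambda_ig_i(a)=0$ for all $i$ and $a$ minimizes $\mathcal L$ on $X$. Differentiating along each $e_n$ gives (1). $\square$

## 5. Examples

**Example 1.** For every biorthogonal system $(e_n,e_n^*)_{n\ge1}$ in a Fréchet space, Theorem 3(c) fails if "upper semicontinuous" is replaced by "lower semicontinuous".

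*Proof.* Choose $t_n>0$ so small that $x=\sum_nt_ne_n$ converges. Define $X$ and $f$ by (12) and (13), with $\alpha_n=2^{-n}t_n$. The continuous affine functions $y\mapsto-e_n^*(y)/t_n-2^{-n}$ are at most $f$ on the generators of $X$, and they converge to $f$ there. So their supremum on $X$ is $f$, which is therefore lower semicontinuous. Its partial derivatives vanish at $0$, and $f(x)<f(0)$. $\square$

**Example 2.** Every conditional Schauder basis of a Banach space has a reordering that is not convexly representing. The reordered system is still a strong Markushevich basis, and all its expansions converge after one fixed permutation.

*Proof.* There are $x$ and $\xi$ with $\sum_n|e_n^*(x)\xi(e_n)|=\infty$. Otherwise, by the uniform boundedness principle, the finite coordinate projections would be uniformly bounded and the basis would be unconditional. By Riemann's theorem, some rearrangement of $\sum_ne_n^*(x)\xi(e_n)$ diverges to $+\infty$. For that order, Proposition 1(c) fails. $\square$

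**Example 3.** In $C[0,1]$, the constant $2+\varepsilon_m$ in Theorem 2(ii) cannot be replaced by a constant smaller than $2$, whatever the biorthogonal system.

*Proof.* Fix $M$ and $\varepsilon\in(0,1)$. Choose disjoint finite sets $A_+,A_-\subset[0,1]$ that avoid the atoms of the measure $e_1^*$. Take them dense enough that every $z\in E_M$ comes within $\varepsilon\|z\|$ of both its maximum and its minimum on each set.

Modifying a function that almost norms $e_1^*$ near these sets, we get $x$ with
$$\|x\|=1,\qquad x=\pm1\text{ on }A_\pm,\qquad e_1^*(x)>(1-\varepsilon)\|e_1^*\| .$$
Every $z\in\operatorname{conv}\{P_nx:1\le n\le M\}$ satisfies $e_1^*(z)=e_1^*(x)$, so $\|z\|\ge1-\varepsilon$. Consequently $\|x-z\|\ge1+(1-\varepsilon)^2$, whereas $\operatorname{dist}(x,E_N)\le1$ for all $N$. $\square$
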